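# Forgetting in the Incremental Parsing of Noisy Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic incremental parsing filter applies the LZ78 rule to an individual sequence observed through a discrete memoryless channel. Each phrase depends on all earlier ones, so one early noise event may displace every later phrase. We ask whether such events are eventually forgotten. For the number of phrases they are, because noise makes LZ78 optimal. If no channel input is noiseless, then for every clean sequence the LZ78 and LZ77 phrase counts, the smallest grammar size and the smallest string attractor size of the noisy sequence agree, with high probability, to within a factor $1+O(1/\log\log n)$. They are also concentrated and stable under edits, so the one-bit catastrophe disappears. The rate $1/\log\log n$ is tight, and agreement to within $o(n/\log n)$ holds exactly when at most one output symbol can be produced noiselessly. For the filtering loss the answer is the opposite. On every nontrivial binary symmetric channel there is a clean sequence for which the loss converges to either of two values, each with positive probability.

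## 1 Introduction

The incremental parsing (IP) rule of LZ78 [14] underlies many universal sequential algorithms. Ordentlich, Weissman, Weinberger, Somekh-Baruch and Merhav [7] used it to construct two filters for an individual sequence corrupted by a discrete memoryless channel (DMC). Their *static* filter uses a parsing fixed in advance. Their *dynamic* filter parses the noisy sequence $Z^n$ itself, and the number of phrases $c(Z^n)$ governs both its memory and its regret bound. Both filters do asymptotically at least as well as every finite-state filter.

This guarantee is one-sided. It does not say that the clean sequence and the channel determine the asymptotic size of the tree or the asymptotic loss, and there is reason for doubt. Lagarde and Perifel [6] showed that prepending one bit to a noise-free sequence can raise its LZ78 compression ratio from zero to a positive constant. A noisy channel supplies perturbations all the time, and they might either average out or select among different long-run behaviors. We show that they average out for the size of the tree but not for the loss.

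* **Theorem 4.1.** Any amount of noise on every input makes LZ78 agree to first order with LZ77, the smallest grammar and the smallest string attractor. The common value is deterministic, and it survives reversal and $n/\log^{15}n$ edits chosen after the noise is seen. We determine the channels for which this holds.
* **Theorem 5.1.** The relative gap between LZ78 and LZ77 can nevertheless be of order $1/\log\log n$, matching the upper bound.
* **Theorem 6.1.** The loss of the dynamic filter violates the zero-one law. A finite prefix can decide its limit, however noisy the channel is. The static filter has no such memory (Theorem 7.1).

For stationary ergodic sources, parsings into distinct repeated words attain the entropy rate [8], and LZ78-based filters attain the Bayes loss [13]. Theorem 4.1 is a counterpart of [8] without stationarity, where no entropy rate is available for comparison. Without noise it is false: a sequence can be incompressible by incremental parsing and fully compressible by LZ77 [9], and LZ78 can exceed the smallest grammar by a polynomial factor [3]. The work on sensitivity that followed [6], including [1, 2, 11], concerns worst-case strings, whereas our result is a smoothed analysis in the sense of [10]. The guarantees for noisy individual sequences in [7] and its journal version [12] compare the loss with a benchmark. We know of no earlier study of whether its limit is random.

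Sections 2 and 3 give the notation and the problem. Sections 4 and 5 treat the number of phrases, and Sections 6 and 7 treat the two filters.

## 2 Notation and preliminaries

The clean and noisy alphabets $\mathcal X,\mathcal Z$ are finite. Given an individual sequence $x^\infty$, the symbols $Z_t$ are independent with laws $\Pi(x_t,\cdot)$. An output $z$ is *noiseless* if $\Pi(x,z)=1$ for some $x$, and $\nu$ denotes the number of noiseless outputs. Logarithms are binary, and $h$ is the binary entropy function.

We consider five measures of a string $y$.

* $c(y)$ counts the LZ78 phrases. Each is the shortest word that is not an earlier phrase.
* $c_{77}(y)$ counts the LZ77 phrases. Each is the shortest word with no occurrence starting earlier. This parsing has the fewest phrases among those in which every phrase, less its last symbol, occurs earlier.
* $d(y)$ is the largest size of a parsing whose phrases, apart from the last, are distinct.
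* $g(y)$ is the least total length of the right-hand sides of a grammar generating only $y$.
* $\gamma(y)$ is the least size of a *string attractor* [5], a set of positions meeting some occurrence of every substring.

It is standard [3, 5, 14] that
$$\gamma\le c_{77}\le c\le d=O(|y|/\log|y|),\qquad c_{77}\le g. \tag{1}$$
The completed LZ78 phrases form a prefix-closed *dictionary* $T$. A *boundary* is a position where a phrase starts. The *context* $W_t$ is the part of the current phrase preceding time $t$, and its length is the *depth* of $t$.

A *rule* is a map $v$ from $\mathcal Z$ to the reconstruction alphabet. For a loss function $\Lambda$ and a channel of full row rank, [7] constructs an observable loss $\ell(z,v)$ satisfying
$$\sum_z\Pi(x,z)\ell(z,v)=\sum_z\Pi(x,z)\Lambda(x,v(z))\quad\text{for all }x.$$
The dynamic IP filter runs Hannan's algorithm [4] for $\ell$ separately in each context, and applies the resulting randomized rule $V_t$ to $Z_t$. Let $L_n$ be its normalized cumulative loss. As in [7], losses are averaged over the randomization. We use three properties of this filter (cf. [7, 12]).

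**(F1)** The rule $V_t$ depends only on the counts of the symbols that followed earlier visits to $W_t$.

**(F2)** For every map $F$ from words to rules,
$$\sum_{t\le n}\ell(Z_t,V_t)\le\sum_{t\le n}\ell(Z_t,F(W_t))+o(n).$$
Indeed, Hannan's regret is $O(\sqrt k)$ in a context visited $k$ times, and these terms sum to $O(\sqrt{n\,c(Z^n)})$.

**(F3)** Almost surely $nL_n-\sum_{t\le n}\ell(Z_t,V_t)=o(n)$, since this difference is a martingale with bounded increments.

## 3 The forgetting problem

A sequence of statistics of $(x^n,Z^n)$ *forgets* if, for every $x^\infty$, its lower and upper limits are almost surely constant, and these constants are unchanged when finitely many clean symbols are changed. We ask this of $c(Z^n)\log n/n$ and of the losses of the two filters.

For the dynamic parsing, independence of the $Z_t$ does not settle the question. By [6], the limiting compression ratio is not a tail function of the string, so Kolmogorov's zero-one law does not apply.

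## 4 The number of phrases

Put $J_n=\log\log n$ if $\nu=0$, and $J_n=\log\log n/\log\log\log n$ if $\nu=1$. An edit is an insertion, deletion or substitution of one symbol.

**Theorem 4.1** *Let $\nu\le1$. There is a constant $C$ depending only on $\Pi$ such that, for all large $n$ and all $x^n$, the following holds with probability at least $1-\exp(-n^{1/4})$. Every string $y$ within $n/\log^{15}n$ edits of $Z^n$ or of its reversal satisfies*
$$|M(y)-Ec(Z^n)|\le\frac{Cn}{J_n\log n}\qquad\text{for all }M\in\{c,c_{77},d,g,\gamma\}. \tag{2}$$
*If $\nu\ge2$, the statement fails even with $o(n/\log n)$ on the right.*

By the Borel–Cantelli lemma, $c(Z^n)\log n/n$ therefore forgets whenever $\nu\le1$. If $\nu=0$, two given positions agree on $k$ consecutive symbols with probability exponentially small in $k$. With high probability all phrases then have length $O(\log n)$, so (2) is a relative error of $O(1/\log\log n)$.

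The proof places all five measures between two stable quantities. Set
$$\lambda=\lceil\log n\rceil,\qquad L=\lambda^2,\qquad K=\lambda^7.$$
A word is *unique* in $y$ if it occurs exactly once, and *frequent* if it occurs at least $K$ times, overlaps included. Let $u(y)$ be the largest number of disjoint intervals of length at most $L$ that carry unique words. Let $f(y)$ be the least size of a parsing into single symbols and frequent words of length at most $2L$.

**Lemma 4.2** *For $|y|\le2n$, each of the five measures satisfies*
$$u(y)\le M(y)\le f(y)+O(n/\lambda^5).$$
*Both $u$ and $f$ are invariant under reversal, and one edit changes each by $O(\lambda^{13})$.*

*Proof:* An attractor meets every interval carrying a unique word, so $u\le\gamma$.

There are $Q\le4nL/K$ frequent words of length at most $2L$. Compare a distinct parsing with an optimal parsing for $f$, as in the proof of [6, Theorem 2.7]. Each phrase of the former either contains the last symbol of a phrase of the latter, or lies inside a frequent phrase and is itself frequent. Hence $d\le f+Q+1$. Prefixes of frequent words are frequent, so these $Q$ words can be generated by rules of length at most two. Hence $g\le f+2Q$. Now apply (1).

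Invariance under reversal is clear. One edit changes the occurrence counts of $O(L^2)$ words of length at most $2L$. It therefore spoils $O(L^2)$ intervals of a family attaining $u$. A word that ceases to be frequent has fewer than $K$ remaining occurrences, so the edit spoils $O(KL^2)$ phrases of a parsing attaining $f$. Splitting these into symbols costs $O(KL^3)$. □

The *weight* of a word is the number of its symbols that are not noiseless outputs. Fix $\theta\in(0,1)$ with $\Pi(x,z)\le\theta$ for all $x$ and all such symbols $z$. The next lemma says that trimming the end of a repeated word usually makes it occur many times.

**Lemma 4.3** *Fix integers $K',m\ge1$. Count the intervals of $Z^n$ that carry a word $w$ with $1\le|w|\le L$ and fewer than $K'$ occurrences, and are followed by a word $v$ of weight $m$ such that $wv$ occurs at least twice. The expected count is at most $2nLK'\theta^m$.*

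*Proof:* Let $\tau_1<\tau_2<\cdots$ be the times at which occurrences of $w$ end. These are stopping times. Call a pair $i<j\le K'$ *matched* if the two occurrences are followed by the same word of weight $m$. For this to happen, each successive symbol after $\tau_j$ must equal a specified symbol that has already been observed, until weight $m$ has accumulated. Given $Z^{\tau_j}$, this has probability at most $\theta^m$.

Since $\sum_w\sum_j\Pr(\tau_j\le n)\le nL$, the expected number of matched pairs is at most $nLK'\theta^m$. Every counted interval belongs to one. □

**Lemma 4.4** *If $\nu\le1$, then $Ef(Z^n)\le Eu(Z^n)+O(n/(\lambda J_n))$, uniformly in $x^n$.*

*Proof:* We parse into repeated words and then move successive cuts to the left by geometrically growing amounts. Each phrase gains more occurrences by losing its end than it loses by acquiring a new beginning.

Put $B=|\mathcal Z|$ if $\nu=0$, and $B=|\mathcal Z|(L+1)$ if $\nu=1$. At most $B^{m+1}$ words have length at most $L$ and weight at most $m$. Define
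$$A=\Big\lceil\frac{3+3\log B}{\log(1/\theta)}\Big\rceil+1,\qquad m_j=A^j\lceil\log K\rceil,\qquad K_j=K^2B^{m_{j-1}+2}.$$
Then $K_j\theta^{m_j}\le1/K$ for $j\ge1$. Let $J$ be the largest index with $m_J\le\sqrt\lambda$, so that $J=\Theta(J_n)$.

Cut $Z^n$ from left to right, ending a piece as soon as it is unique, has length $L$, or exhausts the string. There are at most $u+n/L+1$ pieces. Each has the form $wa$, where $a$ is a symbol and $w$ is empty or occurs at least twice.

Take the pieces in consecutive groups $w_1a_1,\dots,w_Ja_J$. Write $w_j=w_j'v_j$, where $v_j$ is the shortest suffix of weight $m_j$, or all of $w_j$ if there is no such suffix. Reparse the group into the $J+1$ phrases
$$w_1',\quad v_1a_1w_2',\quad\dots,\quad v_{J-1}a_{J-1}w_J',\quad v_Ja_J,$$
omitting $w_1'$ if it is empty. Treat a final incomplete group likewise. All new phrases have length at most $2L$. We count the infrequent ones, over all groups, in three classes.

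1. *The word $w_j'$ is nonempty and has fewer than $K_j$ occurrences.* For each $j$, Lemma 4.3 bounds the expected number by $2nL/K$.
2. *The word $w_j'$ is nonempty and has at least $K_j$ occurrences.* There are at most $nL/K_j$ such words and at most $B^{m_{j-1}+2}$ possible added prefixes. Each infrequent result occurs fewer than $K$ times. For each $j$, the total is at most $nL/K$.
3. *The word $w_j'$ is empty, or the phrase ends its group.* The phrase then has length at most $L$ and weight at most $m_J+1$. The total is at most $KB^{m_J+2}=n^{o(1)}$.

Splitting every infrequent phrase into symbols gives
$$Ef\le(1+1/J)(Eu+n/L+1)+O(JnL^2/K).$$
The claim follows because $u=O(n/\lambda)$, by Lemma 4.2 and (1). □

*Proof of Theorem 4.1:* By Lemma 4.2 and the bounded differences inequality, $u(Z^n)$ and $f(Z^n)$ are within $n^{2/3}$ of their means except with probability $\exp(-\Omega(n^{1/3}/\lambda^{26}))$. The permitted edits change them by $O(n/\lambda^2)$. Every $M(y)$ therefore lies in
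$$[\,Eu-O(n/\lambda^2),\ Ef+O(n/\lambda^2)\,].$$
This interval contains $Ec(Z^n)$, and Lemma 4.4 bounds its length.

If $\nu\ge2$, any binary sequence can be delivered without noise. Theorem 2.6 of [6] gives a sequence $w$ along whose prefixes $c\log c/n\to0$, while the lower limit for $0w$ is at least $1/6075$. One edit thus changes $c$ by $\Omega(n/\log n)$. □

## 5 Tightness of the rate

In this section and the next, the channel is binary symmetric with crossover probability $\delta\in(0,1/2)$. We draw the clean sequence at random and fix a realization at the end.

A *free* bit is a fair clean bit independent of all others. A *pair of size $r$* consists of $r$ fresh fair bits followed immediately by a copy of them. Corresponding bits of the two copies are *twins*. Two noisy twins have joint entropy $2-\iota$, where
$$\iota=1-h(2\delta(1-\delta))\in(0,1).$$

**Theorem 5.1** *For every $\delta\in(0,1/2)$ and all large $n$, there is an $x^n$ with*
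$$Ec(Z^n)-Ec_{77}(Z^n)=\Omega\Big(\frac{n}{\log n\,\log\log n}\Big).$$

*Proof:* On free bits, LZ77 phrases are longer than LZ78 phrases by about $\log\log n$. We use pairs to amplify this lead geometrically until it amounts to a whole phrase.

Put $\lambda=\lceil\log n\rceil$, $b=\lfloor\frac14\log\lambda\rfloor$ and $a=\lambda-2b$, and let $D$ be a large constant. Starting from $e_0=0$, put $\mu_i=\min(e_{i-1},a-e_{i-1})$ and
$$\begin{aligned}
r_i&=0,& e_i&=\min(a,e_{i-1}+b)&&\text{if }\mu_i<Db,\\
r_i&=\lfloor\mu_i/2\rfloor,& e_i&=e_{i-1}+\lfloor\iota r_i/2\rfloor&&\text{otherwise.}
\end{aligned}$$
Stop when $e_N=a$. Then $N=O(\log\lambda)$, and only $O(D)$ of the $r_i$ vanish.

A *group* occupies positions $[0,(N+1)a)$. We partition it in two ways: into $N+1$ *blocks* of length $a$, and into the $N$ *windows* $[(i-1)a+e_{i-1},\,ia+e_i)$. Place a pair of size $r_i$ on $[ia-r_i,ia+r_i)$ for each $i$, and make all other bits free. Pair $i$ lies inside window $i$, and no block contains two twins. The clean sequence consists of $G=\lfloor n/((N+1)a)\rfloor$ independent groups, padded with free bits.

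*LZ78.* A block containing no last symbol of a phrase is a suffix of an earlier phrase, by prefix closure (cf. [6, Lemma 3.3]). Each noisy block is uniform and independent of earlier groups. It is therefore a suffix of a phrase completed in those groups with probability $O(n/\lambda)2^{-a}=O(\lambda^{-1/2})$. It repeats a word ending earlier in its own group with probability $O(N\lambda)(1-\delta)^a$. Hence
$$Ec\ge(N+1)G-O(n\lambda^{-3/2}). \tag{3}$$

*LZ77.* Call a window *new* if its word has no earlier occurrence. If $r_i>0$, window $i$ has entropy at most $a-\iota r_i/2$, and its log-probability is a constant plus $r_i$ independent bounded terms. For large $D$, Hoeffding's inequality shows that, except with probability $1/\lambda$, its word lies in a fixed set of size at most $2^{a-\iota r_i/4}\le n/\lambda^3$. The expected number of new windows with $r_i>0$ is thus $O(n/\lambda^2)$.

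A window with $r_i=0$ is uniform and has length at most $\lambda-b$. Let $\pi_j$ be the expected fraction of words of length $\lambda-b$ not seen before group $j$. Such a window in group $j$ is new with probability at most $\pi_j$. Each group begins with $2\lambda$ free bits, so group $j$ reveals, on average, at least $\lambda\pi_j-\lambda^22^{b-\lambda}$ distinct unseen words of that length. Only $2^{\lambda-b}$ words exist, so $\sum_j\pi_j=O(n\lambda^{-5/4})$.

Cut each new window into $O(1)$ pieces of length at most $\lambda/2$. Only $O(\sqrt n)$ of these pieces can be first occurrences, and we split those into symbols. The optimality of LZ77 gives
$$Ec_{77}\le NG+O(n\lambda^{-5/4}). \tag{4}$$
Since $G=\Omega(n/(\lambda\log\lambda))$, (3) and (4) prove the bound on average over the clean sequence, and hence for some realization. □

## 6 The dynamic IP filter

**Theorem 6.1** *Consider Hamming loss and any $\delta\in(0,1/2)$. There are constants $\alpha>\beta$ with the following property. For every $\varepsilon>0$ there are sequences $x^+$ and $x^-$, differing in finitely many positions, such that*
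$$\Pr\nolimits_{x^+}(L_n\to\alpha)\ge1-\varepsilon,\qquad \Pr\nolimits_{x^-}(L_n\to\beta)\ge1-\varepsilon.$$
*Moreover, there is a sequence $x$ with*
$$\delta\le\Pr\nolimits_x(L_n\to\alpha)\le1-\delta\qquad\text{and}\qquad\Pr\nolimits_x(L_n\to\beta)>0.$$

We construct data on which the parsing has two stable alignments, with the same number of phrases and different losses. Noise occasionally destroys either alignment. However, the dictionary records the depth at which a certain marker has usually appeared, and rare tests read this record and restore the alignment that produced it. The gap $\alpha-\beta$ is small, and we do not optimize it.

**The construction.** The data come in *epochs* indexed by integers $\lambda\ge\lambda_0$. In epoch $\lambda$, numerical positions and lengths are in *units* of $\lambda$ symbols, rounded to whole symbols. A constant $\eta\le0.001$ will be fixed later. Put
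$$m=\lfloor\eta\lambda\rfloor,\qquad \kappa=(1-h(\delta))\eta,\qquad K=\lceil0.43/\kappa\rceil,\qquad \Phi=13+0.3\iota.$$
A *marker* is a run of $m$ clean zeros. A *trap at $a$* is a pair of size $0.2$ whose first copy is centered at $a$. There are three kinds of *segment*, generated independently. All bits not mentioned are free.

* A *funnel* consists of $3$ or $3.04$ free units, chosen by a fair coin, followed by $K'$ cells. A cell has length $5+0.1\iota$ and a trap at $2.25$. The constant $K'$ is chosen in Lemma 6.4.
* A *test* consists of $2$ free units followed by $K$ periods of length $1+\kappa$. Each period has a marker starting at $0.5$.
* A *frame* has length $\Phi$. It has a marker starting at a uniformly random position in $[2.47,2.53]$, and traps at $6.25$ and $9.75+0.2\iota$. It also has a *probe*: three copies of one fresh random $m$-bit word, starting at $4$, $4.1$ and $4.5$.

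The *plain patterns* are the two funnels and the frame with its marker and probe replaced by free bits. Each is continued by free bits. A *plain law* is the law of the noisy data read from some position of a plain pattern. There are $O(\lambda)$ plain laws, including that of free bits. Let $p_d$ be the law of noisy data whose clean bits are free except for one marker preceded by $d$ symbols.

A *training item* is a run of free bits of uniformly random length in $[2,4)$, followed by $2$ units of fresh data with a uniformly chosen plain law. A *round* consists of $\lambda$ funnels, one test and $2^{2m}$ frames, in that order. Epoch $\lambda$ consists of $\lfloor2^\lambda/\lambda\rfloor$ training items followed by $2^{\lambda-2m}$ rounds. It has $(1+o(1))\Phi\lambda2^\lambda$ symbols, so $|T|=O(\lambda2^\lambda)$ throughout.

All estimates below are for large $\lambda$, where "large" and $o(\lambda)$ may depend on $\eta$. Say that $T$ *knows* a law $p$ if it contains every word $w$ with $p(w)\ge\lambda^62^{-\lambda}$.

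**Lemma 6.2** *Except with probability $\exp(-\Omega(\lambda^3))$, the dictionary knows every plain law after the training items of epoch $\lambda$.*

*Proof:* If $k$ given consecutive free bits contain no boundary, their first $k-1$ noisy symbols form a suffix of a dictionary word. Given the past, this has probability at most
$$|T|\,2^{1-k}. \tag{5}$$
An unending run of free bits therefore has a boundary in $[2,4)$ with probability at least $1/2$. So the second part of a training item starts at a boundary with conditional probability $\Omega(1/\lambda)$.

Fix a plain law $p$ and a word $w$ with $p(w)\ge\lambda^62^{-\lambda}$. An interval of two units meets at most one trap, so $|w|\le1.2\lambda$. Each item produces a boundary followed by $w$ with conditional probability $\Omega(p(w)/\lambda^2)$. Each such success extends the dictionary one step along $w$, until $w\in T$. By Chernoff's bound, fewer than $2\lambda$ successes occur with probability $\exp(-\Omega(\lambda^3))$. Take a union bound over $p$ and $w$. □

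The *ideal length* for a law is the least $k$ such that its first $k$ symbols have entropy at least $\lambda$.

**Lemma 6.3** *Let $p$ be a plain law or some $p_d$, and let $T$ be a fixed dictionary of size $O(\lambda2^\lambda)$ that knows $p$. For each $\xi>0$, the shortest prefix outside $T$ of a sample from $p$ has length within $\xi\lambda$ symbols of the ideal length, except with probability $2^{-\Omega(\lambda)}$. The constant in the exponent depends only on $\delta$ and $\xi$.*

*Proof:* The negative log-probability of a prefix is a sum of independent bounded terms, one for each single bit or pair of twins. Its mean grows by at least $h(\delta)$ per symbol. Apply Hoeffding's inequality to two prefixes. The prefix $\xi\lambda$ symbols shorter than ideal has probability at least $2^{-\lambda+\xi h(\delta)\lambda/2}$, and so lies in $T$. The prefix $\xi\lambda$ symbols longer has probability at most $2^{-\lambda-\xi h(\delta)\lambda/2}$, and the words of $T$ that are this improbable have total mass $2^{-\Omega(\lambda)}$. □

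A segment is *entered at phase* $\vartheta\in\mathbb R/\mathbb Z$ if its first boundary lies in its first $1.5$ units, at a position congruent to $\vartheta$. Its *exit phase* is the entry phase of what follows. Every segment and training item begins with two free units. Iterating ideal lengths from the first boundary, in the corresponding plain pattern, gives the *ideal boundaries* of a funnel or frame.

**Lemma 6.4** *There are $K'$ and $\zeta>0$, depending only on $\delta$, such that the following hold conditionally on any past in which $T$ knows all plain laws.*

*(a) Except with probability $2^{-\zeta\lambda}$, a run of $\lambda$ funnels exits within $0.01$ of phase $1/4$.*

*(b) Let a frame be entered at phase $\sigma+y$, where $\sigma=\pm1/4$ and $|y|\le0.09$. Except with probability $2^{3m-\zeta\lambda}$, its boundaries are within $0.005\iota$ of the ideal ones, and it exits at a phase $\sigma+y'$ with*
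$$|y'|\le(1-\iota)|y|+0.005\iota. \tag{6}$$

*Proof:* First consider a plain pattern. Its first boundary is a stopping time within the initial free bits, so the subsequent data are independent of the past. Freeze $T$ at that time and apply Lemma 6.3 at each of the $O(\lambda)$ later positions. Adding $O(1)$ words to $T$ changes a phrase length by $O(1)$ symbols. The ideal end of a phrase is a Lipschitz function of its start, and the pattern has boundedly many ideal phrases. Hence the actual boundaries follow the ideal ones to any fixed accuracy, except with probability $2^{-\Omega(\lambda)}$. The exponent does not involve $\eta$. The law of a frame is at most $2^{3m}$ times the plain law, which accounts for the factor in (b).

It remains to compute the ideal boundaries. Among free bits they are one unit apart. Consider a trap at $a$, and suppose that without it a boundary would fall at $a+y$, with $-0.1\le y\le0.9$. Counting the twins that share a phrase shows that the trap advances the later boundaries by
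$$\varphi(y)=\begin{cases}\iota(0.1-y),&y\le0.1,\\ \iota\min\{0.2,\ (y-0.1)/(1-\iota)\},&y\ge0.1.\end{cases}$$
Extend $\varphi$ with period one. It is continuous and equals $0.2\iota$ on $[0.3,0.9]$.

(a) A cell acts on phases by the circle homeomorphism
$$\vartheta\mapsto\vartheta+\varphi(\vartheta-1/4)-0.1\iota.$$
This map has exactly two fixed points: an attracting one at $1/4$ and a repelling one at $\vartheta^*=0.35+0.1(1-\iota)$. Choose $K'$ so that $K'$ iterations send every phase at distance at least $0.01$ from $\vartheta^*$ to within $0.005$ of $1/4$.

By (5), a funnel has a boundary in its first $1.5$ units except with probability $2^{-\Omega(\lambda)}$. That boundary is independent of the coin. For any entry phase, at least one value of the coin avoids the $0.01$-neighborhood of $\vartheta^*$. For an entry phase within $0.01$ of $1/4$, both values do. The failure probability of the run is thus at most $2^{-\lambda}+\lambda2^{-\Omega(\lambda)}$.

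(b) For either sign of $\sigma$, one trap contributes $\iota(0.1-y)$ and the other contributes $0.2\iota$. Subtracting the frame length leaves the ideal exit phase $\sigma+(1-\iota)y$. □

A test reads what the dictionary has recorded about shallow markers. Define
$$S(T)=\max_{d+m\le0.7\lambda,\ k\ge\lambda}\ \sum_{w\in T,\,|w|=k}2^kp_d(w).$$

**Lemma 6.5** *Suppose that $T$ knows all plain laws and a test is entered within $0.01$ of phase $1/4$. The following hold conditionally on the past.*

*(a) If $T$ knows $p_d$ whenever $|d/\lambda-1/4|\le0.014$, the test exits within $0.09$ of $1/4$, except with probability $2^{-\Omega(\lambda)}$. This exponent may depend on $\eta$.*

*(b) The probability that $S(T)\le\lambda^42^\lambda$ throughout the test, and yet the test does not exit within $0.09$ of $-1/4$, is at most $2^{-\lambda/2000}$.*

*Proof:* (a) The ideal length for these $p_d$ is $1+\kappa$ units, which is one period. Apply Lemma 6.3 to successive phrases with $\xi=0.001/(K+2)$. Each marker then starts at a depth within $0.012$ of $1/4$, and the exit phase is within $0.012$ of $1/4$.

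(b) At most $K+3$ phrases are involved. Each has at least $\lambda-6\log\lambda$ symbols, because $T$ knows the free law. Call the amount by which a phrase exceeds one unit, if any, its *excess*.

While the total excess is at most $0.001$, marker $j$, for $0\le j<K$, starts at a depth within $0.012$ of $1/4+j\kappa$. It therefore ends before depth $0.7$. The first $1.2$ units from each boundary then have either the free law or a law $p_d$ with $d+m\le0.7\lambda$. If $S(T)\le\lambda^42^\lambda$, the conditional probability that the phrase has more than $k$ symbols is at most $\lambda^42^{\lambda-k}$, for $\lambda\le k\le1.2\lambda$.

Multiply these bounds and sum over the polynomially many ways of distributing an excess of $0.001$ among the phrases. The result is $2^{-0.001\lambda+o(\lambda)}$. Outside this event, the exit phase is within $0.012$ of $1/4-K\kappa$, and hence within $0.013$ of $-0.18$. □

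Decrease $\zeta$ so that $\zeta\le1/2000$, and fix $\eta=\zeta/8$. Let $X^+$ begin with epoch $\lambda_0$, with its tests omitted, padded with free bits to its maximum possible length. Let $X^-$ begin with the same number of free bits. Both continue with the *same* realization of epochs $\lambda_0+1,\lambda_0+2,\dots$. Put $\sigma=1/4$ for $X^+$ and $\sigma=-1/4$ for $X^-$.

A round is *good* if its first frame is entered within $0.09$ of $\sigma$ and all its frames satisfy the conclusion of Lemma 6.4(b). By (6), there is a constant $J\ge1$ such that every frame of a good round after the first $J$ is entered within $0.01$ of $\sigma$. Call these later frames *locked*. In the first six units of a locked frame, the boundaries lie within $0.015$ of the points $\sigma+\mathbb Z$.

**Lemma 6.6** *For each of $X^+$ and $X^-$, with probability tending to one as $\lambda_0\to\infty$, locked frames cover a set of times of density one.*

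*Proof:* We discard events whose probabilities are summable in $\lambda$, beginning with those of Lemma 6.2. Call a round *faulty* if, somewhere in it, the hypotheses of a part of Lemma 6.4 or 6.5 hold and its conclusion fails. From Lemma 6.5 we use only part (a) for $X^+$ and only part (b) for $X^-$.

A round is faulty with probability $2^{-\Omega(\lambda)}$. For $X^-$ this probability is at most
$$2\cdot2^{-\zeta\lambda}+2^{5m-\zeta\lambda}=O(2^{-3m}).$$
By Markov's inequality, we may assume that the fraction of faulty rounds in epoch $\lambda$ is $2^{-\Omega(\lambda)}$, and at most $2^{-2m}$ for $X^-$. Consecutive epochs have comparable lengths, so it suffices to show that every nonfaulty round is good.

*The sequence $X^+$.* The claim holds in epoch $\lambda_0$, where the funnels lead directly into frames. Suppose it holds in epoch $\lambda$. Then at least $2^{\lambda-1}$ frames have a boundary within $0.015$ of position $2.25$.

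At such a boundary, the position of the coming marker is independent of the past. For each $d$ with $|d/\lambda-1/4|\le0.0145$, the next $1.2$ units therefore have law $p_d$ with conditional probability at least $1/\lambda$. The laws $p_d$ of epochs $\lambda$ and $\lambda+1$ are within a constant factor of each other, since $m$ changes by at most one.

Apply the argument of Lemma 6.2 to the first $2^{\lambda-1}$ such frames. Except with probability $\exp(-\Omega(\lambda^5))$, the hypothesis of Lemma 6.5(a) holds throughout epoch $\lambda+1$. The claim follows by induction.

*The sequence $X^-$.* Call a marker *stray* if it is not in a locked frame. Suppose that all nonfaulty rounds before the current one were good. The number of stray markers in the current epoch $\lambda$, up to the end of the current test, is then at most
$$2^{\lambda-4m}2^{2m}+(K+J)2^{\lambda-2m}\le2^{\lambda-m}.$$
Including earlier epochs, it is $O(2^{\lambda-m})$. We show that $S(T)\le\lambda^42^\lambda$ during this test. By Lemma 6.5(b), this completes the induction.

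Give a window $z_1\cdots z_m$ of noisy data the *score* $\prod_i2\Pi(0,z_i)\le2^m$. The term $2^kp_d(w)$ in $S(T)$ is the score of the window at depth $d$ in the phrase $w$. Each sum in $S(T)$ is thus a sum of scores of distinct windows lying within the first $0.7\lambda$ symbols of their phrases. We split these windows into three classes.

1. Windows starting in epochs before $(1-2\eta)\lambda$ contribute at most $O(\lambda2^{(1-2\eta)\lambda})2^m=O(2^\lambda)$.
2. Later windows that meet no marker are uniform, since copies of a clean bit are more than $m$ symbols apart. Each has mean score one. By Markov's inequality, the total score of *all* such windows through epoch $\lambda$ is at most $\lambda^42^{\lambda-1}$, except with probability $O(\lambda^{-3})$. We discard this exception once per epoch.
3. Any remaining window meets a stray marker, because markers in the locked frames of these epochs lie at depths of at least $0.705(1-2\eta)\lambda>0.7\lambda$ symbols. Each marker meets at most $2m$ windows, so this class contributes $O(m2^\lambda)$.

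The total is at most $\lambda^42^\lambda$, as required. □

It remains to compute the loss. A fair bit can be estimated from one or two noisy copies with minimum error probability $\delta$, and from three with minimum error probability $\delta'=3\delta^2-2\delta^3<\delta$. Set
$$\alpha=\delta(1-\eta/\Phi),\qquad\beta=\alpha-(\delta-\delta')\eta/\Phi.$$

**Lemma 6.7** *Almost surely on the event of Lemma 6.6, $L_n\to\alpha$ for $X^+$ and $L_n\to\beta$ for $X^-$.*

*Proof:* Condition on the layout, meaning all random choices other than the clean bit values and the noise. By (F3), we may work with $\ell$. In a locked frame of $X^-$, the whole probe lies in one phrase. In a locked frame of $X^+$, a boundary near $4.25$ separates the third copy from the other two.

We repeatedly use the strong law for martingales with bounded increments. In particular, events determined by the end of a frame, with conditional probability $o(1)$ at its start, almost surely occur in a set of frames of density zero.

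*Lower bounds.* Given $Z^{t-1}$, the mean of $\ell(Z_t,V_t)$ is the error probability of $V_t$. This is nonnegative on markers, at least $\delta'$ on the third copy of a probe, and at least $\delta$ elsewhere. The lower bound $\beta$ follows. For $X^+$ we must replace $\delta'$ by $\delta$.

Freeze the filter's counts at the start of a frame. For each position $s\in[4.2,4.3]$, let $V_t^{(s)}$ be the rule that these counts assign to the word $Z_s^{t-1}$. From $s$ to the end of the third copy, the noisy bits are fair, independent, and independent of the frozen counts. By Azuma's inequality and a union bound over $s$, with conditional probability $1-o(1)$,
$$\sum_{t\text{ in the third copy}}\ell(Z_t,V_t^{(s)})\ge\delta m-\lambda^{2/3}\quad\text{for every }s.$$

For the actual boundary $s$, (F1) gives $V_t=V_t^{(s)}$ unless the context has already been visited during this frame. Such a visit requires the $0.2\lambda$ symbols from $s$ to repeat those from an earlier position in the frame, or from the start of the phrase in progress when the frame began. This has probability $O(\lambda^2)(1-\delta)^{0.2\lambda}$. The lower bound $\alpha$ follows.

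*Upper bounds.* We exhibit a map $F$ for (F2). Fix $\delta_1\in(2\delta(1-\delta),1/2)$. Given a word $w$, put $k=\lfloor\sqrt{|w|}\rfloor$ and inspect its suffix of length $k$.

* If the suffix has fewer than $\delta_1k$ ones, $F(w)$ outputs $0$.
* Otherwise, if exactly two other length-$k$ windows of $w$ are within Hamming distance $\delta_1k$ of the suffix, $F(w)$ outputs the majority of the current symbol and the symbols following those two windows.
* In all other cases, $F(w)$ outputs the current symbol.

Phrases meeting a locked frame have length below $1.3$ units. Discard the $O(\sqrt\lambda)$ times whose depth is below $\sqrt\lambda$ symbols, or which lie within $2\sqrt\lambda$ symbols of an end of the frame, of a marker, or of a copy. At the remaining times $k\ge\lfloor\lambda^{1/4}\rfloor$.

For a fixed such time and a fixed $k$, the suffix either lies in a marker and is i.i.d. Bernoulli$(\delta)$, or is uniform. In the latter case, its difference from the corresponding window of an earlier copy is i.i.d. Bernoulli$(2\delta(1-\delta))$. Its difference from any other earlier window is uniform. Indeed, that window can share clean bits with the suffix only through a single nonzero shift, so the difference is an invertible triangular function of the clean bits of the suffix.

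Hoeffding's inequality and a union bound over polynomially many times, lengths and windows show that all comparisons give the intended result with conditional probability $1-o(1)$. Outside a set of times of density zero, $F$ therefore outputs $0$ on markers, the majority of the three copies on the third copy of a probe in $X^-$, and $Z_t$ everywhere else. The average loss of these rules tends to $\alpha$ for $X^+$ and to $\beta$ for $X^-$. Now apply (F2). □

*Proof of Theorem 6.1:* Choose $\lambda_0$ so that each failure probability in Lemma 6.6 is at most $\varepsilon/2$. Some realization $(x^+,x^-)$ then has conditional failure probabilities summing to at most $\varepsilon$, including the null events of Lemma 6.7. This proves the first assertion.

Take $\varepsilon<\delta$, and turn $x^+$ into $x^-$ one bit at a time. Viewed as a set of noisy sequences, the event $\{L_n\to\alpha\}$ is the same at every step. Its probability starts above $1-\delta$, ends below $\delta$, and changes by at most $1-2\delta$ per step. It therefore lies in $[\delta,1-\delta]$ for some intermediate $x$. The output laws of $x$ and $x^-$ are mutually absolutely continuous, so $\Pr_x(L_n\to\beta)>0$. □

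## 7 The static IP filter

The static filter of [7] assigns to each time $t$ a deterministic context length $k(t)$, which runs through cycles $0,1,\dots,i-1$ with $i\to\infty$. Its decision at time $t$ depends only on the words $Z_{s-k(s)}^s$ with $s\le t$ and $k(s)=k(t)$.

**Theorem 7.1** *For every channel of full row rank and every loss function, the normalized loss of the static IP filter forgets.*

*Proof:* Change finitely many pairs $(x_t,Z_t)$. Since $s-k(s)\to\infty$, the decisions can change only at times whose context lengths belong to a fixed finite set. These times have density zero. The lower and upper limits of the loss are therefore tail functions of the independent pairs $(x_t,Z_t)$, and Kolmogorov's zero-one law applies. □
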